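# A Short Analysis of Data-Driven Pricing and Inventory Control with Lost-Sales and Censored Demand

Claude

*Autonomous unpublished manuscript*

We revisit the algorithm DDC of Chen, Chao and Shi (2015), which learns prices and order-up-to levels from censored sales. They proved that its decisions converge in probability and that its average regret is $O(T^{-1/5}(\log T)^{1/4})$. We give a short, self-contained proof of both results, for the same algorithm and under hypotheses that their proof already uses. The proof rests on one estimate of the sampled profit function, valid at all prices and inventory levels simultaneously. It needs no concentration inequality, union bound, analysis of empirical quantiles, or auxiliary sampled problem. It also removes the logarithm from the regret bound, and shows that a shorter exploration phase gives regret $O(T^{-1/3}(\log T)^{1/2})$.

*Key words:* pricing, inventory control, lost-sales, censored demand, sample average approximation, regret

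## 1. Introduction

A firm that runs out of stock does not see the demand it turns away. If it must also learn how demand responds to price, its stocking decisions affect the data on which its prices are based. Chen, Chao and Shi (2015), henceforth CCS, designed the algorithm DDC for this setting. The algorithm is simple, but its analysis is long. This paper shortens the analysis.

### 1.1. Model Overview and Research Issues

Demand at price $p$ is $\lambda(p)+\epsilon$, with both $\lambda$ and the law of $\epsilon$ unknown. In each stage, DDC tests two nearby prices and fits a line to the sales. It then uses the line and its residuals to build a sampled profit function, which it maximizes over a price grid.

The sampled profit can have many local maxima in price. CCS handle this through three intermediate optimization problems, tail bounds at each grid point, and a union bound. They then study biased empirical quantiles to control the inventory decisions, and derive the regret from the errors in both decisions. We show that these steps can be replaced by one direct comparison.

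### 1.2. Main Results and Contributions

We prove the convergence theorem of CCS (Theorem 1) and a stronger form of their regret theorem (Theorem 2). Three observations shorten the proof.

(a) **Compare profits before optimizing inventory.** One-period profit is Lipschitz in demand, uniformly over decisions. A single random variable therefore controls the sampling, censoring and regression errors at every decision. Its second moment is bounded using the variance of an empirical distribution function.

(b) **Keep track of where the fit is accurate.** Suppose the test prices are $\delta$ apart and each mean demand is estimated to order $\delta^2$. At distance $x$ from the test prices, the fitted line then differs from the tangent by order $\delta^2+\delta x$. Keeping the factor $x$ gives a loss of order $\delta^2$ per exploitation period, in place of $\delta$.

(c) **Bound the profit loss directly.** The chosen decision maximizes an accurate approximation of the true profit, so it is nearly optimal. No rate for the inventory decisions is needed, and their convergence follows by compactness.

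### 1.3. Literature Review

**Learning with linear approximations.** The contraction argument for tangent-line models is due to Besbes and Zeevi (2015). Chen, Chao and Ahn (2019) combined it with sample averages of residuals for backlogged demand. From CCS we keep this framework, the three-part split of the regret, the count of stockouts during exploration, and the choice of comparison grid point in Proposition 2. We prove everything that we use.

**Other algorithms for censored demand.** The journal version of CCS (Chen, Chao and Shi 2021) replaces DDC by a spline method. That method and the search methods of Chen, Wang and Zhou (2024) attain nearly square-root cumulative regret under smoothness and concavity conditions. Han, Ding and Zhang (2026) analyze least squares with sample averages when demand is a combination of known basis functions, and obtain fast rates by comparing derivatives of profit functions. Han, Liang, Lin, Ding and Zhang (2026) treat a nonparametric contextual model without carryover. Several of these rates are better than ours, but they concern other algorithms and give no guarantee for DDC.

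**Stability of sampled optimization problems.** Our tools are standard. Bounding the Wasserstein distance through the integrated error of the empirical distribution function is classical (see Bobkov and Ledoux 2019). Kannan, Bayraksan and Luedtke (2022) study sample averages built from regression residuals in general. Observation (b) is familiar from interpolation models in derivative-free optimization (Conn, Scheinberg and Vicente 2009). Combining such a bound with quadratic growth is a standard perturbation argument (Bonnans and Shapiro 2000). Our treatment of carryover is the argument behind Wald's identity. The contribution here is the use of these tools to analyze DDC.

### 1.4. Organization and General Notation

The model is given in §2 and the algorithm in §3. In §4 we derive the theorems from one lemma and three propositions, which are proved in the Appendix. We discuss the scope of the results in §5.

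We write $x\wedge y$ for the minimum, $x\vee y$ for the maximum, $x^+=x\vee0$, and $\|X\|=(\mathbb E X^2)^{1/2}$. The letter $K$ denotes a deterministic constant that may change from line to line. It never depends on the stage, the horizon or the decisions.

## 2. Joint Pricing and Inventory Control with Lost-Sales

### 2.1. Problem Definition

Prices lie in $\mathcal P=[p^l,p^h]$ and inventory levels in $\mathcal Y=[y^l,y^h]$, where $0\le p^l<p^h$ and $y^l>0$. Period $t$ opens with stock $x_t$, where $x_1=0$. Using past sales, the firm selects $p_t\in\mathcal P$ and $y_t\in\mathcal Y$ with $y_t\ge x_t$. Demand is $d_t=\lambda(p_t)+\epsilon_t$. The firm sees only $d_t\wedge y_t$, and $x_{t+1}=(y_t-d_t)^+$.

The errors $\epsilon_t$ are i.i.d. with mean zero, distribution function $F$ and bounded support $[l,u]$. The function $\lambda$ is nonincreasing, has a bounded second derivative, and satisfies $\lambda(p^h)>0$. Demand is nonnegative and $y^h\ge\lambda(p^l)+u$, so $0\le d_t\le y^h$.

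Given unit costs $b,h>0$ for lost sales and holding, define
$$r(p,y,d)=p(d\wedge y)-b(d-y)^+-h(y-d)^+,\qquad Q(p,y)=\mathbb E\,r(p,y,\lambda(p)+\epsilon).$$
As a function of $d\in\mathbb R$, the profit $r$ has slopes $p+h$ and $-b$. It is therefore $M$-Lipschitz in $d$, with $M=p^h+b+h$.

### 2.2. Clairvoyant Optimal Policy and Main Assumptions

Let $(p^*,y^*)$ maximize the continuous function $Q$ on $\mathcal P\times\mathcal Y$. A clairvoyant firm can use this decision in every period. The average regret of a policy $\pi$ is
$$R(\pi,T)=Q(p^*,y^*)-\frac1T\,\mathbb E\sum_{t=1}^TQ(p_t,y_t).$$

**Linear approximation.** For $z\in\mathcal P$, let $\lambda_z(p)=\lambda(z)+\lambda'(z)(p-z)$, and put
$$Q_z(p,y)=\mathbb E\,r(p,y,\lambda_z(p)+\epsilon),\qquad G_z(p)=\max_{y\in\mathcal Y}Q_z(p,y),\qquad G(p)=\max_{y\in\mathcal Y}Q(p,y).$$
Taylor's theorem and the Lipschitz property of $r$ give
$$|Q(p,y)-Q_z(p,y)|\le K(p-z)^2,\qquad |G(p)-G_z(p)|\le K(p-z)^2. \tag{1}$$

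**Assumption 1.**

(i) Each $G_z$ is strictly concave, with maximizer $\bar p(z)$. There is $m>0$ such that $G_z(q)-G_z(p)\ge m(p-q)^2$ whenever $p,z\in\mathcal P$ and $q$ lies between $\bar p(z)$ and $p$.

(ii) The map $\bar p$ is $\gamma$-Lipschitz for some $\gamma<1$.

(iii) $G$ has a bounded second derivative.

(iv) $F$ is continuous, and strictly increasing on $[l,u]$.

**Relation to the hypotheses of CCS.** Part (i) is their Assumption 1(ii), in the quantitative form in which their proof uses it (their inequality (25)). It holds whenever $G_z''\le-2m$. Part (ii) follows from their Assumption 1(iii), the bound $\max|\bar p'|<1$ spelled out in their (46). Parts (iii) and (iv) follow from their regularity conditions (b) and (c). They use bounded $\lambda''$ in proving their Lemma 2, $y^l>0$ in their (56), and nonnegative demand for the feasibility of Step 1.

We do not need their assumptions that $G$ is unimodal, that the optimal inventory levels are Lipschitz, or that the error density is bounded below. The optimum may lie on the boundary.

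## 3. The Data-Driven Algorithm DDC

Fix $I_0,s,\rho>0$, $v>1$ and $\kappa\in(0,1)$. Stage $i$ lasts $I_i$ periods, where
$$I_i=\lfloor I_0v^i\rfloor,\qquad L_i=\lfloor I_i^\kappa\rfloor,\qquad \delta_i=\rho L_i^{-1/4}(\log L_i)^{1/4}.$$
The grid $\mathcal S_i=\{p^l,p^l+\delta_i,p^l+2\delta_i,\dots,p^h\}$ contains both endpoints and has gaps of at most $\delta_i$.

In our copy of CCS, display (7) has $\kappa=3/4$, while the regret calculation (41) uses $\kappa=4/5$. We cover both. The exponent in $\delta_i$, misprinted in (7), is taken from their count of grid points in §4.1.

Stage $i$ starts with two prices $\hat p_{i,1}=\hat p_i$ and $\hat p_{i,2}=\hat p_i\pm\delta_i$ in $\mathcal P$, and two targets $\hat y_{i,1},\hat y_{i,2}\in\mathcal Y$. For the first stage these are inputs.

**Step 1: Exploration.** Run two consecutive blocks $B_1,B_2$ of $L_i$ periods each. In block $B_j$, charge $\hat p_{i,j}$ and start at the level $\hat y_{i,j}\vee x_t$. Within a block, keep the level if $d_t<y_t$, and otherwise set $y_{t+1}=((1+s)y_t)\wedge y^h$.

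**Step 2: Estimation.** Fit a line $\hat\lambda$ by least squares to the points $(p_t,d_t\wedge y_t)$, $t\in B_1\cup B_2$. Let $\eta_t=d_t\wedge y_t-\hat\lambda(p_t)$ be the residuals.

**Step 3: Optimization.** Form the sampled profit
$$\hat Q_i(p,y)=\frac1{2L_i}\sum_{t\in B_1\cup B_2}r\big(p,y,\hat\lambda(p)+\eta_t\big). \tag{2}$$
This equals the objective (Opt-SAA) of CCS, because the residuals sum to zero. Let $(\hat p_{i+1},\hat y_{i+1,1})$ maximize $\hat Q_i$ on $\mathcal S_{i+1}\times\mathcal Y$. Set $\hat p_{i+1,2}=\hat p_{i+1}+\delta_{i+1}$ if this is a grid point, and $\hat p_{i+1,2}=\hat p_{i+1}-\delta_{i+1}$ otherwise. Let $\hat y_{i+1,2}$ maximize $\hat Q_i(\hat p_{i+1,2},\cdot)$ on $\mathcal Y$. Ties are broken by any measurable rule.

**Step 4: Exploitation.** In the remaining $I_i-2L_i$ periods, use $p_t=\hat p_{i+1}$ and $y_t=\hat y_{i+1,1}\vee x_t$.

From some deterministic stage $i_0$ onward, $3\le L_i\le I_i/2$ and $2\delta_i\le p^h-p^l$, so these steps are well defined. Earlier stages may follow any feasible convention, and they contribute a constant to the cumulative regret. From now on $i\ge i_0$. In particular,
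$$\delta_{i+1}\le\delta_i,\qquad L_i^{-1/2}\le\delta_i^2/\rho^2. \tag{3}$$

## 4. Main Results and Performance Analysis

**Theorem 1 (Convergence of Decisions).** *Under Assumption 1, for $j=1,2$ and as $i\to\infty$,*

*(a) $\hat p_{i,j}\to p^*$ in mean square, and hence in probability;*

*(b) $\hat y_{i,j}\to y^*$ in probability.*

**Theorem 2 (Convergence Rate of Regret).** *Suppose Assumption 1 holds and $\gamma v^{\kappa/4}<1$. Then, for all $T\ge2$,*
$$R(\mathrm{DDC},T)\le K\Big(T^{-(1-\kappa)}+T^{-\kappa/2}(\log T)^{1/2}\Big).$$
*In particular, $R(\mathrm{DDC},T)\le KT^{-1/5}$ for $\kappa=4/5$ and for $\kappa=3/4$.*

CCS also restrict $v$. After their (32), they choose it so that $\frac{1+\gamma^2}{2}v^{1/2}<1$. This implies our condition, since $\gamma\le\frac{1+\gamma^2}2$. Theorem 2 therefore contains their bound $KT^{-1/5}(\log T)^{1/4}$. Appendix C shows that their bound fails if $v$ is unrestricted.

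### 4.1. Convergence of Pricing Decisions

Optimizing the exact tangent model moves the price toward $p^*$.

**Proposition 1.** *The optimal price is unique, and $|\bar p(z)-p^*|\le\gamma|z-p^*|$ for all $z\in\mathcal P$.*

The following lemma compares the sampled profit with the tangent model. It is the only statistical estimate that we need.

**Lemma 1.** *There is a random variable $e_i\ge\delta_i$, with $\|e_i\|\le K\delta_i$, such that for all $(p,y)\in\mathcal P\times\mathcal Y$,*
$$|\hat Q_i(p,y)-Q_{\hat p_i}(p,y)|\le Ke_i\big(\delta_i+|p-\hat p_i|\big).$$

Together with the curvature of the tangent model, this locates every maximizer of the sampled profit on the grid, whatever the shape of $\hat Q_i$.

**Proposition 2.** *For every $\tau\in(0,1)$,*
$$|\hat p_{i+1}-\bar p(\hat p_i)|\le\tau|\hat p_i-p^*|+Ke_i/\tau.$$

**Proof of Theorem 1(a).** Let $a_i=\|\hat p_i-p^*\|$ and fix $\theta\in(\gamma,1)$. Add the bounds of Propositions 1 and 2, with $z=\hat p_i$ and $\tau=\theta-\gamma$, and take norms:
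$$a_{i+1}\le\theta a_i+\frac{K\delta_i}{\theta-\gamma}. \tag{4}$$
The $a_i$ are bounded and $\delta_i\to0$, so $\limsup a_i\le\theta\limsup a_i$. Hence $a_i\to0$. The second price is within $\delta_i$ of the first. ∎

### 4.2. Convergence of Inventory Decisions

Lemma 1, inequality (1) and $\delta_i\le e_i$ give a comparison with the true profit. For all $(p,y)\in\mathcal P\times\mathcal Y$,
$$|\hat Q_i(p,y)-Q(p,y)|\le K\big(e_i^2+(p-\hat p_i)^2\big). \tag{5}$$

**Proof of Theorem 1(b).** Write $(p,y)=(\hat p_{i+1,j},\hat y_{i+1,j})$. Since $y$ maximizes $\hat Q_i(p,\cdot)$, inequality (5) gives
$$0\le G(p)-Q(p,y)\le K\big(e_i^2+(p-\hat p_i)^2\big).$$
By part (a) and the continuity of $G$, it follows that $Q(p,y)\to Q(p^*,y^*)$ in probability.

The concave function $Q(p^*,\cdot)$ has derivative $b+p^*-(b+p^*+h)F(\,\cdot-\lambda(p^*))$. By Assumption 1(iv), this vanishes at exactly one real point. So $(p^*,y^*)$ is the only maximizer of $Q$. By compactness, $Q$ is bounded away from its maximum outside any neighborhood of that point. Hence $y\to y^*$ in probability. ∎

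### 4.3. The Regret Rate

Regret comes from exploration, from imperfect targets, and from leftover stock that exceeds the target. The last source costs only a constant per stage.

**Proposition 3.** *Let $N_i$ be the number of exploitation periods of stage $i$ in which $y_t\ne\hat y_{i+1,1}$. Then $\mathbb EN_i\le2y^h/\lambda(p^h)$.*

**Proof of Theorem 2.** Choose $\theta>\gamma$ with $\theta v^{\kappa/4}<1$. By (4),
$$\frac{a_{i+1}}{\delta_{i+1}}\le\frac{\delta_i}{\delta_{i+1}}\Big(\theta\,\frac{a_i}{\delta_i}+K\Big).$$
Since $\delta_i/\delta_{i+1}\to v^{\kappa/4}$, this recursion eventually contracts. Thus $a_i\le K\delta_i$.

Let $q$ be a point of $\mathcal S_{i+1}$ nearest to $p^*$. If $p^*$ is an endpoint of $\mathcal P$, then $q=p^*$; otherwise $G'(p^*)=0$. In both cases Assumption 1(iii) gives $G(p^*)-G(q)\le K\delta_i^2$.

The pair $(\hat p_{i+1},\hat y_{i+1,1})$ has sampled profit at least that of any pair $(q,y)$. Applying (5) at both prices therefore gives
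$$G(q)-Q(\hat p_{i+1},\hat y_{i+1,1})\le K\big(e_i^2+(q-\hat p_i)^2+(\hat p_{i+1}-\hat p_i)^2\big).$$
Each of $q$, $\hat p_i$ and $\hat p_{i+1}$ is within $K\delta_i$ of $p^*$ in norm, so
$$\mathbb E\big[Q(p^*,y^*)-Q(\hat p_{i+1},\hat y_{i+1,1})\big]\le K\delta_i^2.$$

The loss in any period lies in $[0,K]$. By Proposition 3, the expected loss in stage $i$ is at most
$$K\big(L_i+I_i\delta_i^2+\mathbb EN_i\big)\le K\big(I_i^\kappa+I_i^{1-\kappa/2}(\log I_i)^{1/2}\big).$$
The $I_i$ grow geometrically, and every stage that begins by period $T$ has $I_i\le KT$. Summing over these stages gives
$$T\,R(\mathrm{DDC},T)\le K\big(T^\kappa+T^{1-\kappa/2}(\log T)^{1/2}\big).\qquad∎$$

## 5. Discussions

**Length of exploration.** CCS remark that multimodality prevents their sparse discretization approach from giving a better rate. Theorem 2 shows that the algorithm itself can do better. With the same grid rule and $\kappa=2/3$, its average regret is $O(T^{-1/3}(\log T)^{1/2})$.

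**Scope.** We have treated the setting of the two main theorems of CCS: additive, bounded and censored demand. We do not address the variants for observable or unbounded demand in their §5. Like theirs, our proof uses a curvature constant $m$ that is uniform over the tangent models.

## APPENDIX

### A: Technical Proofs for Theorem 1

**Proof of Proposition 1.** Let $p^*$ be any maximizer of $G$. By (1),
$$G_{p^*}(p)\le G(p)+K(p-p^*)^2\le G_{p^*}(p^*)+K(p-p^*)^2.$$
So the concave function $G_{p^*}$ has nonpositive derivative at $p^*$ in every feasible direction. Hence $\bar p(p^*)=p^*$. Both claims now follow from Assumption 1(ii). ∎

**Proof of Lemma 1.** Write $z=\hat p_i$, $L=L_i$ and $\delta=\delta_i$. Measure sales from the tangent line by setting $\xi_t=d_t\wedge y_t-\lambda_z(p_t)$. For $j=1,2$, define
$$W_j=\sup_{g\ 1\text{-Lipschitz}}\Big|\frac1L\sum_{t\in B_j}g(\xi_t)-\mathbb Eg(\epsilon)\Big|,\qquad e_i=\delta+\frac{W_1+W_2}{\delta}.$$

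*The error bound.* Only two prices are charged, so the least-squares line passes through the mean sales at each. Let $\bar\xi_j$ be the mean of $\xi_t$ over $B_j$. The slope of $\hat\lambda$ is then $\lambda'(z)+\Delta$, where
$$\Delta=\frac{\bar\xi_2-\bar\xi_1}{\hat p_{i,2}-z}.$$
Taking $g(x)=x$ shows that $|\bar\xi_j|\le W_j$, so $|\Delta|\le e_i$. The intercept of $\hat\lambda$ cancels when a residual is added:
$$\hat\lambda(p)+\eta_t=d_t\wedge y_t+(\lambda'(z)+\Delta)(p-p_t)=\lambda_z(p)+\xi_t+\Delta(p-p_t).$$

Substitute this in (2), and recall that $r$ is $M$-Lipschitz in demand. Deleting the terms $\Delta(p-p_t)$ changes the average by at most $Me_i(\delta+|p-z|)$. The average that remains differs from $Q_z(p,y)$ by at most $M(W_1+W_2)/2\le Me_i\delta$. This proves the error bound.

*The moment bound.* Within a block, the inventory level never falls. Each period with $d_t>y_t$ has $y_t<y^h$, and multiplies the level by $1+s$, up to the cap $y^h$. A block therefore has at most $1+\log_{1+s}(y^h/y^l)$ such periods, and each loses at most $y^h$ units. Since
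$$\xi_t-\epsilon_t=\lambda(p_t)-\lambda_z(p_t)-(d_t-y_t)^+,$$
the mean of $|\xi_t-\epsilon_t|$ over a block is at most $K(\delta^2+1/L)$.

Let $F_j$ be the empirical distribution function of $(\epsilon_t)_{t\in B_j}$. For 1-Lipschitz $g$, integration by parts gives $|\int g\,d(F_j-F)|\le\int_l^u|F_j-F|\,dx$. Hence
$$W_j\le K(\delta^2+1/L)+\int_l^u|F_j(x)-F(x)|\,dx.$$
The block is a deterministic set of periods, so $F_j(x)$ averages $L$ independent indicators with mean $F(x)$. Thus $\|F_j(x)-F(x)\|\le1/(2\sqrt L)$. Minkowski's inequality and (3) yield $\|W_j\|\le K\delta^2$, and so $\|e_i\|\le K\delta$. ∎

**Proof of Proposition 2.** Write $z=\hat p_i$ and $w=|z-p^*|$. Let $q$ be the first point of $\mathcal S_{i+1}$ on the closed segment from $\bar p(z)$ to $\hat p_{i+1}$, and put $x=|\hat p_{i+1}-q|$. Then $|q-\bar p(z)|\le\delta_i\le e_i$. Proposition 1 gives $|\bar p(z)-z|\le2w$. So both $q$ and $\hat p_{i+1}$ lie within $e_i+2w+x$ of $z$.

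By Step 3, $\max_y\hat Q_i(q,y)\le\max_y\hat Q_i(\hat p_{i+1},y)$. Assumption 1(i), followed by Lemma 1 at these two prices, gives
$$mx^2\le G_z(q)-G_z(\hat p_{i+1})\le Ke_i(e_i+w+x).$$
Solving this quadratic inequality and applying the arithmetic–geometric mean inequality,
$$x\le Ke_i+K\sqrt{e_iw}\le\tau w+Ke_i/\tau.$$
Finally, $|\hat p_{i+1}-\bar p(z)|\le x+e_i$. ∎

### B: Technical Proof for Theorem 2

**Proof of Proposition 3.** Write $\hat y=\hat y_{i+1,1}$. The target is missed exactly when $x_t>\hat y$. Once $x_t\le\hat y$, this remains true for the rest of the phase. So the missed periods form an initial run, during which nothing is ordered.

Demand in that run, apart from its last period, is met entirely from the opening stock. The total demand in the run is therefore at most $2y^h$. The event $\{x_t>\hat y\}$ and the price $p_t$ are determined before $\epsilon_t$ is drawn. Summing over the exploitation phase,
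$$2y^h\ge\mathbb E\sum_t\mathbf 1\{x_t>\hat y\}\,d_t=\mathbb E\sum_t\mathbf 1\{x_t>\hat y\}\,\lambda(p_t)\ge\lambda(p^h)\,\mathbb EN_i.\qquad∎$$

### C: Necessity of a Restriction on the Stage Growth

This example is not used in the proofs above. Let $b=h=1$, $\mathcal P=[1,3/2]$, $\mathcal Y=[1,12]$ and $\lambda(p)=20-10p+p^2$, with $\epsilon$ uniform on $[-1,1]$. The inventory constraint is inactive in $G$ and in every $G_z$, so
$$G_z(p)=p\lambda_z(p)-\frac{1+p}{2+p},\qquad G(p)=p\lambda(p)-\frac{1+p}{2+p}.$$

The derivative $G_z'(p)=20-z^2-(20-4z)p-(2+p)^{-2}$ is positive at $p=1$ and negative at $p=3/2$. Also $-16\le G_z''\le-13$, $\partial_zG_z'=4p-2z\in[1,4]$ and $G''\le-10$. Implicit differentiation gives $1/16\le\bar p'\le4/13$. Thus Assumption 1 holds, as do the hypotheses of CCS, and $p^*$ is interior.

Take $\kappa\in\{3/4,4/5\}$, $v=2^{100}$ and $\hat p_1=1$, so that $a_1>0$. Take $I_0$ large enough that $i_0=1$. Since $|\bar p(z)-p^*|\ge|z-p^*|/16$, Proposition 2 with $\tau=1/32$ gives $a_{i+1}\ge a_i/32-K\delta_i$. The constants in Appendix A do not depend on $I_0$. Hence, for sufficiently large $I_0$,
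$$32^ia_{i+1}\ge a_1-K\sum_{j\ge1}32^j\delta_j\ge a_1/2\qquad\text{for all }i.$$

Let $T$ be the last period of stage $i$, so that $T\ge2^{100i}$. For large $i$, at least half of the first $T$ periods use the price $\hat p_{i+1}$. Each of them loses at least $5(\hat p_{i+1}-p^*)^2$. Therefore, for a constant $c>0$,
$$R(\mathrm{DDC},T)\ge c\,2^{-10i}\ge c\,T^{-1/10}$$
along these horizons. So the regret is not $O(T^{-1/5}(\log T)^{1/4})$. ∎
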